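# The price of full splitting for infimal convolution denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** The primal-dual methods of Boţ and Hendrich for parallel sums were motivated by denoising with the infimal convolution of first- and second-order total variation. We determine how the worst-case number of iterations for this model depends on the image size. We consider bounded $N\times N$ images, weights $\alpha_1<2\alpha_2$ that are fixed in pixel units, and a fixed, sufficiently small mean squared error. The model turns out to be nonlocal, and every method that applies a bounded number of difference operators and pixelwise maps per iteration needs $\Omega(N)$ iterations, however its step sizes are chosen. With parameters independent of $N$, both methods of Boţ and Hendrich need $\Theta(N^2)$ iterations. A rescaling of their forward-backward method attains the optimal order $N$. The alternating direction method of multipliers, which is not a full splitting, needs a number of iterations independent of $N$. The upper bounds refer to averaged iterates.

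## 1 Introduction

Many nonsmooth problems in imaging are solved by *full splitting* methods, which access each linear operator through evaluations of it and its adjoint, and each function through its proximal map or gradient. For ordinary total variation denoising with a fixed weight, such methods scale well. The primal and dual solutions are bounded pixel by pixel, so the estimates of [7] give an error per pixel that decays at a rate independent of the image size.

Becker and Combettes [2] and Boţ and Hendrich [4] extended full splitting to parallel sums of linearly composed monotone operators. Their guiding application is the model of Chambolle and Lions [6]. We study it in the discretization of [15] that is used in [4, Section 5]. The operators and norms are defined in Section 2.

**Problem 1.1.** Fix $\alpha_1,\alpha_2>0$ and $R\ge3\alpha_1$. Let $K$ and $M$ be the first- and second-order difference operators on the $N\times N$ grid, and let $\mathcal B$ be the set of images $b$ with $\|b\|_\infty\le R$. Given $b\in\mathcal B$, approximate the minimizer $S(b)$ of
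$$
\tfrac12\|x-b\|^2+\Big((\alpha_1\|\cdot\|_1\circ K)\,\square\,(\alpha_2\|\cdot\|_1\circ M)\Big)(x). \tag{1.1}
$$
The error of an image $x$ is $\operatorname{err}(x)=N^{-2}\|x-S(b)\|^2$.

For the lower bounds we assume that
$$
\alpha_1<2\alpha_2,\qquad\text{and we put}\quad s=\min\{\alpha_1/3,\ 2\alpha_2-\alpha_1\}. \tag{1.2}
$$
This covers the weights $\alpha_1=0.06$, $\alpha_2=0.2$ of [4]. Since $S$ commutes with the addition of constants, $R=1/2$ corresponds to gray values in $[0,1]$.

Under (1.2), and for a fixed tolerance below $s^2/500$, we obtain the following worst-case iteration counts as $N\to\infty$. The upper bounds are for averaged iterates.

| Method | Iterations | Source |
|---|---|---|
| either method of [4], parameters independent of $N$ | $\Theta(N^2)$ | Theorem 4.2 |
| forward-backward method of [4], rescaled | $O(N)$ | Theorem 4.3 |
| any full splitting method, as defined in Section 3.3 | $\Omega(N)$ | Theorem 3.3 |
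| alternating direction method of multipliers (ADMM) | $O(1)$ | Theorem 5.2 |

Thus the methods of [4] can be improved by a factor of order $N$, and by no more as long as the splitting is full. In [4], the linear system that ADMM has to solve is counted as a drawback. For (1.1), no size-independent rate is possible without some nonlocal step of this kind.

The obstruction lies in the model itself. We construct a texture along one edge of the image which is erased or partly retained according to the data along the opposite edge. It follows that the best approximation of $S$ by a map of range $k$ has error of exact order $(N-k)/N$, once $N-k$ exceeds a constant (Theorem 3.2). The second model tested in [4], a relative of total generalized variation [5], has no such obstruction (Remark 4.1). The two models therefore differ sharply in complexity, although their reconstructions in [4] look alike.

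Earlier rates for primal-dual splitting [3, 7, 8], including those of Valkonen and Pock for partially strongly convex problems [16], involve the size of a primal-dual solution or of a set containing it. They do not decide whether a dependence on $N$ is necessary. Oracle lower bounds such as [13] choose the linear operator adversarially, whereas here only the image may be chosen. We know of no earlier lower bound for (1.1). Comparing instances that look the same locally is a standard device of distributed computing and optimization [11, 14].

The work closest to our ADMM bound is that of Jacobs, Léger, Li and Osher [10]. They prove grid-independent rates for an ADMM-type method, applied to total variation denoising and the earth mover's distance, by comparison with mollified minimizers. They refine the grid for a fixed continuum problem, while our data may oscillate at the pixel scale. In place of mollification we adapt the Lipschitz truncation of Acerbi and Fusco [1], in the spirit of Müller's version for convex constraints [12].

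Section 2 collects notation and elementary facts. Section 3 contains the construction and the general lower bounds. Section 4 treats the two methods of [4], and Section 5 treats ADMM.

## 2 Notation and preliminaries

Let $\Omega=\{1,\dots,N\}^2$. An *image* is a map $\Omega\to\mathbb R$, and a *field* is a map $\Omega\to\mathbb R^2$. The pixel $u=(i,j)$ lies in *column* $i$ and *row* $j$. With $|\cdot|$ the Euclidean length, we write
$$
\|p\|_1=\sum_u|p(u)|,\qquad \|p\|^2=\sum_u|p(u)|^2,\qquad \|p\|_\infty=\max_u|p(u)|.
$$
For an integer $r\ge0$, let $Q_r(u)=\{u'\in\mathbb Z^2:|u'-u|_\infty\le r\}$.

The letters $c,C,N_0$ denote positive constants which may change from line to line. They may depend on $\alpha_1,\alpha_2,R$ and on parameters declared to be fixed, but never on $N$, $b$ or the iteration index. For a sequence of images we put $x_n^{\rm av}=\frac1n\sum_{m=1}^nx_m$. By convexity, $\operatorname{err}(x_n^{\rm av})\le\frac1n\sum_{m=1}^n\operatorname{err}(x_m)$.

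The forward difference on $\mathbb R^N$ is given by $(Dg)(i)=g(i+1)-g(i)$ for $i<N$ and $(Dg)(N)=0$. Let $\partial_1,\partial_2$ denote its action on the first and second index of an image, and put
$$
Kx=(\partial_1x,\partial_2x),\qquad Lp=-(\partial_1^*p_1,\partial_2^*p_2),\qquad M=LK.
$$
These are the operators $\mathcal D_1$, $L_1$ and $\mathcal D_2$ of [4]. We have $L^*q=-(\partial_1q_1,\partial_2q_2)$, $\|K\|^2\le8$, $\|L\|\le2$ and $\|M\|^2\le32$.

Let $P_k=\{p:\|p\|_\infty\le\alpha_k\}$ for $k=1,2$. A pair of fields $(p,q)$ is *admissible* if it lies in $P_1\times P_2$ and $K^*p=M^*q$.

A *stream function* is a map $\psi:\mathbb Z^2\to\mathbb R$ vanishing outside $\{1,\dots,N-1\}^2$. For any function on $\mathbb Z^2$ we put
$$
\operatorname{curl}\psi(i,j)=\big(\psi(i,j)-\psi(i,j-1),\ \psi(i-1,j)-\psi(i,j)\big).
$$
A field $p$ is the curl of a stream function if and only if
$$
K^*p=0,\qquad p_1(N,\cdot)=0,\qquad p_2(\cdot,N)=0. \tag{2.1}
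$$
Necessity follows by substitution. For sufficiency, take $\psi(i,j)=\sum_{j'\le j}p_1(i,j')$ on $\Omega$.

We need the discrete Poincaré and Sobolev inequalities. Let $z$ be defined on an $m\times m$ square $Q$ and have mean $z_Q$. Let $V$ be the sum of $|z(u)-z(u')|$ over all neighboring pairs in $Q$. Then
$$
\sum_Q|z-z_Q|\le mV,\qquad \sum_Q|z-z_Q|^2\le V^2. \tag{2.2}
$$
Indeed, let $V_j$ and $V^i$ be the variations along row $j$ and column $i$. Averaging $|z(i,j)-z(i',j')|\le V_j+V^{i'}$ gives $|z(i,j)-z_Q|\le V_j+\frac1m\sum_{i'}V^{i'}$. Summing this bound proves the first inequality. Multiplying it by the symmetric bound and summing proves the second.

**Lemma 2.1.** *Let $b\in\mathcal B$ and $\bar x=S(b)$.*

*(i) There are a decomposition $\bar x=\bar z+\bar y$ and an admissible pair $(\bar p,\bar q)$ such that*
$$
\bar x=b-K^*\bar p,\qquad \langle\bar p,K\bar z\rangle=\alpha_1\|K\bar z\|_1,\qquad \langle\bar q,M\bar y\rangle=\alpha_2\|M\bar y\|_1,
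$$
*and $\|\bar z\|+\|\bar y\|\le CN^2$. In particular, $\|\bar x-b\|_\infty\le4\alpha_1$.*

*(ii) Every admissible pair $(p,q)$ satisfies $\langle\bar x,M^*q-M^*\bar q\rangle\le0$.*

*(iii) If $(p,q)$ is admissible and $x=b-M^*q$, then for every image $y$*
$$
\|x-\bar x\|^2\le\alpha_1\|K(x-y)\|_1-\langle p,K(x-y)\rangle+\alpha_2\|My\|_1-\langle q,My\rangle. \tag{2.3}
$$

*Proof.* By the definition of the infimal convolution, (1.1) amounts to minimizing
$$
\tfrac12\|z+y-b\|^2+\alpha_1\|Kz\|_1+\alpha_2\|My\|_1.
$$
Constants can be moved from $z$ to $y$, so we may require $z$ to have mean zero. The function is then coercive by (2.2). The optimality conditions at a minimizer $(\bar z,\bar y)$ provide $(\bar p,\bar q)$. Comparison with $(0,0)$ gives $\alpha_1\|K\bar z\|_1\le\frac12R^2N^2$, so $\|\bar z\|\le CN^2$ by (2.2). This proves (i).

For admissible $(p,q)$ and arbitrary $x,y$ we have
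$$
\langle M^*q,x\rangle=\langle p,K(x-y)\rangle+\langle q,My\rangle\le\alpha_1\|K(x-y)\|_1+\alpha_2\|My\|_1. \tag{2.4}
$$
Equality holds for $(\bar p,\bar q,\bar x,\bar y)$, which gives (ii). In the situation of (iii), it follows that
$$
\|x-\bar x\|^2=\langle M^*\bar q-M^*q,x-\bar x\rangle\le\langle M^*\bar q,x\rangle-\langle M^*q,x\rangle.
$$
Apply the inequality in (2.4) to the first term and the identity to the second. ∎

## 3 The lower bounds

Throughout this section we assume (1.2).

### 3.1 A family of test images

The construction resembles an electric circuit. A sawtooth texture can be erased if a divergence-free current of density $s$ is added to the dual field inside it. This current needs a return path. Stripes of period two block the path, and a flat region provides it.

Let $a<a'$ be multiples of $3$ with $I=\{a,\dots,a'\}\subseteq\{2,\dots,N-1\}$. Define $e,f\in\mathbb R^N$ to be zero outside $I$, and on $I$ put
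$$
e(i)=0,\,-1,\,1\quad\text{for } i\equiv0,\,1,\,2\pmod 3,\qquad f(i)=(-1)^i.
$$
For $a\le i<a'$ we have $De(i)=2$ if $i\equiv1\pmod 3$, and $De(i)=-1$ otherwise. For all other $i$ we have $De(i)=0$. The vector $w=D^*De$ equals $3e$, except that $w(a)=1$ and $w(a')=-1$.

For $1\le h\le N$, the *open patch* with band $I$ and height $h$ is the image
$$
b(\cdot,j)=\begin{cases}\frac{\alpha_1+s}{2}\,w, & j\le h\quad\text{(sawtooth rows)},\\[2pt] sf+\frac{\alpha_1}{2}D^*Df, & j>h\quad\text{(striped rows)}.\end{cases}
$$
If $2h\le N$, $h+2\le a$ and $a'+h\le N$, the *closed patch* is obtained from the open one by setting the last $h$ rows to zero. Both are bounded by $2\alpha_1+s\le R$. The *extent* of a patch is the set of columns $a-h-1\le i\le a'+h$.

To each patch we assign an image $x$ and a field $q=(q_1,0)$, row by row:

| Row | $x$ | $-q_1$ |
|---|---|---|
| sawtooth row of an open patch | $\frac s2w$ | $\frac{\alpha_1}2e$ |
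| sawtooth row of a closed patch | $0$ | $\frac{\alpha_1+s}2e$ |
| striped row | $sf$ | $\frac{\alpha_1}2f$ |
| zero row | $0$ | $0$ |

**Proposition 3.1.** *Let $b$ be a patch, or the sum of two patches with disjoint extents. Let $x$ be the assigned image, or the sum of the two assigned images. Then $\|S(b)-x\|^2\le CN$.*

*Proof.* Consider first a single patch. The table gives $b=x+M^*q$ and $\|q\|_\infty\le(\alpha_1+s)/2\le\alpha_2$.

For an open patch, put
$$
p=L^*q,\qquad y(i,j)=-\tfrac{3s}{2}\min\{\max\{i,a\},a'\}.
$$
Since $|De|,|Df|\le2$, the pair $(p,q)$ is admissible.

For a closed patch, put $y=0$ and $p=L^*q+\operatorname{curl}\psi$ with the stream function
$$
\psi(i,j)=-s\,\big(\min\{h,\ j,\ N-j,\ i-a+h+2,\ a'+h-i\}\big)_+.
$$
By (2.1), $K^*p=M^*q$. Outside the columns $a-1\le i\le a'$ we have $L^*q=0$, so $|p|\le\sqrt2s\le\alpha_1$. In these columns, $\operatorname{curl}\psi$ equals $(-s,0)$ on sawtooth rows, $(0,0)$ on striped rows, and $(s,0)$ on zero rows. On sawtooth rows we thus obtain
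$$
p_1\in\{\alpha_1,\ -(\alpha_1+3s)/2,\ -s\}\subseteq[-\alpha_1,\alpha_1].
$$
On the other rows, $p_1$ is $\frac{\alpha_1}{2}Df$ or $s$. Hence $(p,q)$ is admissible in this case too.

We evaluate the right-hand side of (2.3) pixel by pixel. Call a pixel exceptional if $j\in\{h,N-h\}$ or $i\in\{a-1,a,a'-1,a'\}$. There are at most $6N$ such pixels. Each contributes at most $C$, because $x$, $Ky$, $My$, $p$ and $q$ are bounded.

At every other pixel, $My=0$ and $\partial_2(x-y)=0$. Moreover, $\partial_1(x-y)$ vanishes except in the following two cases, both with $a<i<a'-1$.

- On a sawtooth row of an open patch, $\partial_1(x-y)=\frac{3s}2(De+1)$. This is nonzero only where $De=2$. There it is positive, and $p=(\alpha_1,0)$.
- On a striped row, $\partial_1(x-y)$ equals $-2sf$ or $-2sf+\frac{3s}2$. It has the sign of $-f$, and $p=(-\alpha_1f,0)$.

Thus the nonexceptional pixels contribute zero, and (2.3) gives the claim.

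For two patches, add the corresponding quantities. The supports of $x$, $p$, $q$, $K(x-y)$ and $My$ lie in the respective extents, so admissibility is preserved and the contributions add. ∎

For the weights of [4], the sawtooth has amplitude $0.12$. In the assigned image it has amplitude $0.03$ if the patch is open, and it disappears if the patch is closed.

### 3.2 A bound for maps of local type

A map $\Phi$ from $\mathcal B$ to the space of images has *range $k$* if, for each pixel $u$, the value $\Phi(b)(u)$ depends only on the restriction of $b$ to $Q_k(u)\cap\Omega$. The rule may differ from pixel to pixel, and its computational cost is not restricted.

**Theorem 3.2.** *Assume (1.2). There is a constant $N_0$ such that, for $0\le k\le N-N_0$,*
$$
\frac{s^2}{256}\,\frac{N-k}{N}\ \le\ \inf_{\Phi\text{ of range }k}\ \sup_{b\in\mathcal B}\ \operatorname{err}(\Phi(b))\ \le\ 64\alpha_1^2\,\frac{N-k}{N}.
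$$

*Proof.* For the upper bound, return $S(b)(u)$ if $Q_k(u)\supseteq\Omega$, and $b(u)$ otherwise. The second case occurs for at most $4N(N-k)$ pixels. By Lemma 2.1(i), each of them has squared error at most $16\alpha_1^2$.

For the lower bound, let $a$ and $a'$ be the smallest and largest multiples of $3$ in $[N/4,3N/4]$, and let $h=\lfloor(N-k)/8\rfloor$. For large $N_0$, the open patch $b^{\rm o}$ and the closed patch $b^{\rm c}$ are both defined, $a'-a\ge N/3$, and $h\ge(N-k)/16$.

The two patches differ only in the last $h$ rows. These rows have distance $N-2h+1>k$ from $Z=I\times\{1,\dots,h\}$. Hence $\Phi(b^{\rm o})=\Phi(b^{\rm c})$ on $Z$.

On $Z$, the squared distance between the two assigned images is at least $\frac32s^2(a'-a)h\ge\frac12s^2Nh$. For large $N_0$, Proposition 3.1 therefore gives
$$
\big\|\big(S(b^{\rm o})-S(b^{\rm c})\big)|_Z\big\|\ge s\sqrt{Nh/2}-C\sqrt N\ge\tfrac s2\sqrt{Nh}.
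$$
On one of the two patches, $\Phi$ consequently has error at least $s^2h/(16N)$. ∎

### 3.3 A bound for methods of full splitting type

Line searches and restart rules transmit global information through scalars, so Theorem 3.2 does not apply to them. The following definition includes them.

Let $\mathcal F_0(b)$ consist of all images $u\mapsto\varphi(b(u))$ with $\varphi:\mathbb R\to\mathbb R$. Let $\mathcal F_{n+1}(b)$ consist of all images
$$
u\mapsto\varphi\big(g_1(u),\dots,g_m(u)\big),
$$
where $m$ and $\varphi:\mathbb R^m\to\mathbb R$ are arbitrary, and each $g_l$ is one of $g,\partial_1g,\partial_2g,\partial_1^*g,\partial_2^*g$ for some $g\in\mathcal F_n(b)$. We call a method a *full splitting method* if its $n$-th output lies in $\mathcal F_{\nu n}(b)$ for a constant $\nu$ independent of $N$.

The maps $\varphi$ may be chosen with full knowledge of $b$ and $S(b)$. They include all linear combinations, as well as the proximal maps of the data term, of the two norms and of their conjugates, with arbitrary step sizes. Started at zero, both methods of [4] are full splitting methods with $\nu=4$. This remains true after adding inertia, averaging, line searches with a bounded number of trials, or restarts.

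**Theorem 3.3.** *Assume (1.2). For every $N\ge N_0$ there is an image $b\in\mathcal B$ such that*
$$
\operatorname{err}(g)\ge s^2/500\qquad\text{for all } n\le N/36\text{ and all } g\in\mathcal F_n(b).
$$

*Proof.* Suppose that $Q_n(u)$ and $Q_n(u')$ lie in $\Omega$, and that $b(u+t)=b(u'+t)$ for $|t|_\infty\le n$. Then $g(u)=g(u')$ for every $g\in\mathcal F_n(b)$. This follows by induction on $n$, since each difference operator has the same stencil of radius one at all interior pixels.

Put $h=3\lfloor N/36\rfloor$. Let $b$ be the sum of the open patch with band $\{2h,\dots,4h\}$ and the closed patch with band $\{8h,\dots,10h\}$, both of height $h$. Their extents are disjoint. Let $x$ be the image from Proposition 3.1, and put
$$
Z=\{(i,j):7h/3\le i<11h/3,\ \ h/3<j\le2h/3\}.
$$
Since $n\le h/3$, the first paragraph applies to every $u=(i,j)\in Z$ and $u'=u+(6h,0)$. Thus $g(u)=g(u')$, whereas $x(u)-x(u')=\frac{3s}2e(i)$. Consequently,
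$$
\|g-x\|^2\ge\frac98s^2\sum_{(i,j)\in Z}e(i)^2\ge\frac13s^2h^2-CN\ge\frac{s^2N^2}{432}-CN.
$$
Since $\|x-S(b)\|\le C\sqrt N$, the claim follows. ∎

**Remark 3.1.** Theorems 3.2 and 3.3 remain true if the mixed difference $\partial_1\partial_2$ is appended to $M$. In Proposition 3.1, set the new component of $q$ to zero and observe that $\partial_1\partial_2y=0$. They also remain true if the Euclidean length in the regularizer is replaced by the $\ell^1$ length. This only enlarges $P_1$ and $P_2$, and $K(x-y)$ has at most one nonzero component at each nonexceptional pixel.

## 4 Application to the primal-dual iterative schemes

We use the product space form of Algorithms 4.1 and 4.2 of [4], which is derived in the proofs of Theorems 3.1 and 3.2 there. For $\mathbf x=(x,p,q,z,y,v)$, put
$$
\mathbf T\mathbf x=\big(x-b+v,\ \ \mathcal N_{P_1}(p)-Kz,\ \ \mathcal N_{P_2}(q)-My,\ \ K^*p-v,\ \ M^*q-v,\ \ z+y-x\big),
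$$
where $\mathcal N$ denotes the normal cone. The coupling terms are skew, so
$$
\langle\mathbf r-\mathbf r',\mathbf x-\mathbf x'\rangle\ge\|x-x'\|^2\qquad\text{for }\mathbf r\in\mathbf T\mathbf x,\ \mathbf r'\in\mathbf T\mathbf x'. \tag{4.1}
$$
By Lemma 2.1(i), $\bar{\mathbf x}=(\bar x,\bar p,\bar q,\bar z,\bar y,b-\bar x)$ is a zero of $\mathbf T$. We run both methods without errors from $\mathbf x_0=0$, with a fixed $\varepsilon\in(0,1)$.

**The forward-backward method.** For positive step sizes $\tau,\theta_1,\theta_2,\gamma_1,\gamma_2,\sigma$, let
$$
\mathbf V\mathbf x=\Big(\frac x\tau-v,\ \frac p{\theta_1}+Kz,\ \frac q{\theta_2}+My,\ \frac z{\gamma_1}+K^*p,\ \frac y{\gamma_2}+M^*q,\ \frac v\sigma-x\Big).
$$
Put $\mu=1$ if the data term is treated by a gradient step, and $\mu=0$ if it is treated by its proximal map. The iteration is
$$
\mathbf V(\mathbf x_n-\tilde{\mathbf x}_n)-\mu(x_n-\tilde x_n,0,\dots,0)\in\mathbf T\tilde{\mathbf x}_n,\qquad \mathbf x_{n+1}=\mathbf x_n+\lambda_n(\tilde{\mathbf x}_n-\mathbf x_n). \tag{4.2}
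$$
Define
$$
\bar\alpha=\max\{\tau\sigma,\ 8\theta_1\gamma_1,\ 32\theta_2\gamma_2\}^{1/2},\qquad \rho=\frac{1-\bar\alpha}{\max\{\tau,\theta_1,\theta_2,\gamma_1,\gamma_2,\sigma\}}.
$$
With our bounds for $\|K\|$ and $\|M\|$, the step size condition of [4] reads $2\rho>\mu$. One takes $\lambda_n\in[\varepsilon,1]$ if $\mu=1$, and $\lambda_n\in[\varepsilon,2-\varepsilon]$ if $\mu=0$. By the Cauchy–Schwarz inequality, $\|\mathbf x\|_{\mathbf V}^2=\langle\mathbf x,\mathbf V\mathbf x\rangle$ lies between $1-\bar\alpha$ and $1+\bar\alpha$ times
$$
\frac{\|x\|^2}\tau+\frac{\|p\|^2}{\theta_1}+\frac{\|q\|^2}{\theta_2}+\frac{\|z\|^2}{\gamma_1}+\frac{\|y\|^2}{\gamma_2}+\frac{\|v\|^2}\sigma. \tag{4.3}
$$

**The forward-backward-forward method.** Here $\mathbf T=\mathbf A+\mathbf B$, where $\mathbf A$ is maximally monotone and $\mathbf B$ is monotone and $\beta$-Lipschitz with $\beta\ge1$. With step sizes $t_n\in[\varepsilon,(1-\varepsilon)/\beta]$, the iteration is
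$$
\tilde{\mathbf x}_n=(\mathrm{Id}+t_n\mathbf A)^{-1}(\mathbf x_n-t_n\mathbf B\mathbf x_n),\qquad \mathbf x_{n+1}=\tilde{\mathbf x}_n+t_n(\mathbf B\mathbf x_n-\mathbf B\tilde{\mathbf x}_n).
$$
We use only the consequences
$$
t_n^{-1}(\mathbf x_n-\mathbf x_{n+1})\in\mathbf T\tilde{\mathbf x}_n,\qquad \|\mathbf x_{n+1}-\tilde{\mathbf x}_n\|\le(1-\varepsilon)\|\mathbf x_n-\tilde{\mathbf x}_n\|. \tag{4.4}
$$

### 4.1 Fixed step sizes

In this subsection, $\varepsilon$ and the six step sizes in (4.2) are fixed independently of $N$. The next lemma is the usual Fejér estimate, taken at a point that need not be a zero of $\mathbf T$.

**Lemma 4.1.** *Let $\hat{\mathbf r}\in\mathbf T\hat{\mathbf x}$. Put $d_n=\|\mathbf x_n-\hat{\mathbf x}\|_{\mathbf V}$ for the first method and $d_n=\|\mathbf x_n-\hat{\mathbf x}\|$ for the second. Then*
$$
d_{n+1}^2+c\|x_n-\hat x\|^2\le\big(d_n+C\|\hat{\mathbf r}\|\big)^2.
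$$

*Proof.* Put $X=\|\mathbf x_n-\tilde{\mathbf x}_n\|$ and $Y=\|\tilde x_n-\hat x\|$. For the first method, (4.1) and (4.2) give
$$
\begin{aligned}
d_n^2-d_{n+1}^2&=\lambda_n(2-\lambda_n)\|\mathbf x_n-\tilde{\mathbf x}_n\|_{\mathbf V}^2+2\lambda_n\langle\mathbf V(\mathbf x_n-\tilde{\mathbf x}_n),\tilde{\mathbf x}_n-\hat{\mathbf x}\rangle\\
&\ge\lambda_n\big[(2-\lambda_n)\rho X^2-2\mu XY+2Y^2\big]-2\lambda_n\|\hat{\mathbf r}\|\,\|\tilde{\mathbf x}_n-\hat{\mathbf x}\|.
\end{aligned} \tag{4.5}
$$
The conditions on $\rho$ and $\lambda_n$ make the quadratic form in brackets uniformly positive definite. For the second method, (4.1) and (4.4) give
$$
\begin{aligned}
d_n^2-d_{n+1}^2&=X^2-\|\mathbf x_{n+1}-\tilde{\mathbf x}_n\|^2+2\langle\mathbf x_n-\mathbf x_{n+1},\tilde{\mathbf x}_n-\hat{\mathbf x}\rangle\\
&\ge\varepsilon X^2+2\varepsilon Y^2-2\|\hat{\mathbf r}\|\,\|\tilde{\mathbf x}_n-\hat{\mathbf x}\|.
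\end{aligned}
$$
In both cases,
$$
d_n^2-d_{n+1}^2\ge c(X^2+Y^2)-C\|\hat{\mathbf r}\|(X+d_n).
$$
Absorb $C\|\hat{\mathbf r}\|X$ by Young's inequality, and use $\|x_n-\hat x\|\le X+Y$. ∎

**Theorem 4.2.** *Consider either method with fixed parameters.*

*(i) For every $b\in\mathcal B$ we have $\sum_{n\ge0}\operatorname{err}(x_n)\le CN^2$. In particular, $\operatorname{err}(x_n^{\rm av})\le CN^2/n$.*

*(ii) Assume (1.2). For every $N\ge N_0$ there is $b\in\mathcal B$ such that*
$$
\frac{\|S(b)\|^2}{N^2}\ge\frac{s^2}2,\qquad\text{but}\qquad \frac1n\sum_{m=1}^n\frac{\|x_m\|^2}{N^2}\le C\Big(\frac1n+\frac n{N^2}\Big)\quad\text{for all }n\ge1. \tag{4.6}
$$
*In particular, at least $cN^2$ iterates have error at least $s^2/8$, and $\operatorname{err}(x_n^{\rm av})\ge s^2/8$ for $C\le n\le cN^2$.*

*Proof.* (i) Sum Lemma 4.1 with $\hat{\mathbf x}=\bar{\mathbf x}$ and $\hat{\mathbf r}=0$. By Lemma 2.1(i), $d_0^2\le CN^4$.

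(ii) Let $a$ and $a'$ be the smallest and largest multiples of $3$ in $[N/4,3N/4]$, and let $b$ be the open patch of height $N$. Its assigned image has squared norm at least $\frac32s^2(N/2-6)N$. Proposition 3.1 gives the first inequality in (4.6).

We now exhibit an almost-zero of $\mathbf T$ whose image component vanishes. Put $\xi(i)=\min\{1,4i/N,4(N-i)/N\}$. In every row, let
$$
\hat q=\Big(-\frac{\alpha_1+s}2e,\ 0\Big),\qquad \hat p=\Big(\frac{\alpha_1+s}2De-s\xi,\ 0\Big).
$$
Since $\xi=1$ on $I$, the calculation for closed patches shows that $(\hat p,\hat q)\in P_1\times P_2$. Moreover, $M^*\hat q=b$ and $K^*\hat p=b-sD^*\xi$ in every row. Therefore
$$
\hat{\mathbf r}=(0,0,0,-sD^*\xi,0,0)\in\mathbf T\hat{\mathbf x}\qquad\text{for}\quad\hat{\mathbf x}=(0,\hat p,\hat q,0,0,b).
$$
As $|D^*\xi|\le4/N$, we have $\|\hat{\mathbf r}\|\le4s$. Also $d_0\le CN$. Lemma 4.1 first gives $d_m\le C(N+m)$, and then, by summation,
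$$
\sum_{m=0}^n\|x_m\|^2\le C(N+n)^2.
$$
This proves (4.6).

For $C\le n\le cN^2$ with suitable constants, the mean in (4.6) is at most $s^2/16$. Then $x_n^{\rm av}$ and at least half of $x_1,\dots,x_n$ have norm at most $sN/\sqrt8$. Their distance from $S(b)$ is at least $sN/\sqrt2-sN/\sqrt8=sN/\sqrt8$. ∎

Thus, on this image, both methods quickly approach a wrong reconstruction and spend most of their time near it as long as $n\ll N^2$.

**Remark 4.1.** The modified model of [15], which is the second test problem of [4], has the regularizer
$$
\min_y\ \alpha_1\|Kx-y\|_1+\alpha_2\|Ly\|_1,
$$
where $y$ is now a field. Its optimality conditions again give $\|\bar x-b\|_\infty\le4\alpha_1$. Clip both components of an optimal $y$ to $[-2\|\bar x\|_\infty,2\|\bar x\|_\infty]$. This increases the modulus of no entry of $K\bar x-y$ or $Ly$, so the clipped field is still optimal. The corresponding product space operator therefore has a zero with bounded entries. Lemma 4.1 holds with the same proof, and $d_0^2\le CN^2$. For this model, both methods thus satisfy $\sum_n\operatorname{err}(x_n)\le C$ for fixed admissible parameters.

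**Remark 4.2.** Some restriction on the weights is necessary. Since $\|L^*q\|_\infty\le(1+\sqrt2)\|q\|_\infty$, we have $\|Mz\|_1\le(1+\sqrt2)\|Kz\|_1$. If $\alpha_1\ge(1+\sqrt2)\alpha_2$, we may therefore take $\bar z=0$, and again $\sum_n\operatorname{err}(x_n)\le C$. For the $\ell^1$ length, the factor $1+\sqrt2$ becomes $2$. By Remark 3.1, condition (1.2) is then exactly the condition under which no full splitting method has a size-independent rate. For the Euclidean length we leave the range $2\le\alpha_1/\alpha_2<1+\sqrt2$ open.

### 4.2 Rescaled step sizes

Only the components $\bar z$ and $\bar y$ of $\bar{\mathbf x}$ can be large. The forward-backward method has separate step sizes for them, and this is enough to match Theorem 3.3.

**Theorem 4.3.** *In (4.2), choose $\mu=0$, $\lambda_n=1$ and*
$$
\tau=\sigma=\tfrac12,\qquad \gamma_1=\gamma_2=N,\qquad \theta_1=\theta_2=\frac1{128N}.
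$$
*Then $\sum_{n\ge1}\operatorname{err}(x_n)\le CN$ for every $b\in\mathcal B$. In particular, $\operatorname{err}(x_n^{\rm av})\le CN/n$.*

*Proof.* We have $\bar\alpha=1/2$, so the parameters are admissible. Inequality (4.5) contains no hidden constants. With $\hat{\mathbf x}=\bar{\mathbf x}$ and $\hat{\mathbf r}=0$, it gives
$$
d_n^2-d_{n+1}^2\ge2\|x_{n+1}-\bar x\|^2.
$$
By (4.3) and Lemma 2.1(i),
$$
d_0^2\le C\big(N^2+N\cdot N^2+N^{-1}\cdot N^4\big)\le CN^3.
$$
Sum over $n$ and divide by $N^2$. ∎

## 5 An algorithm of alternating direction type

We finally show that the lower bound disappears when full splitting is given up. No relation between the weights is needed in this section. The following scheme is ADMM (see [9]) for the constrained formulation of (1.1) used in [4, 15]. Its shrinkage step is written by means of Moreau's decomposition.

**Algorithm 5.1.** Fix $\kappa>0$, let $\pi_0=\omega_0=\zeta_0=0$ be pairs of fields, and for $n\ge0$ set
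$$
\left\lfloor\begin{array}{l}
(z_{n+1},y_{n+1})\in\operatorname*{arg\,min}\limits_{z,y}\ \frac12\|z+y-b\|^2+\langle\pi_n,(Kz,My)\rangle+\frac\kappa2\|(Kz,My)-\omega_n\|^2\\[3pt]
x_{n+1}=z_{n+1}+y_{n+1}\\[3pt]
\zeta_{n+1}=\pi_n+\kappa(Kz_{n+1},My_{n+1})\\[3pt]
\pi_{n+1}=\operatorname{Proj}_{P_1\times P_2}\zeta_{n+1},\qquad \omega_{n+1}=(\zeta_{n+1}-\pi_{n+1})/\kappa.
\end{array}\right.
$$
The discrete cosine transform diagonalizes $K^*K$ and $M^*M$, so one iteration costs $O(N^2\log N)$ operations.

The algorithm produces dual pairs that satisfy $K^*p=M^*q$ exactly, and the pointwise constraints only approximately in the mean. The main step is to correct such pairs with a bound that is uniform in $N$.

**Proposition 5.1.** *Let $K^*p=M^*q$, and let $\eta$ be the Euclidean distance from $(p,q)$ to $P_1\times P_2$. For every integer $\ell\ge1$ there is an admissible pair $(p',q')$ with*
$$
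\|q-q'\|_1\le C\big(N^2/\ell+\ell^8\eta^2\big),
$$
*where $C$ depends only on $\alpha_1$ and $\alpha_2$.*

*Proof.* Let $q^0$ be the projection of $q$ onto $P_2$. Then $\|q-q^0\|_1\le N\eta\le N^2/\ell+\ell\eta^2$. Replace $(p,q)$ by $(p-L^*(q-q^0),q^0)$, and set the entries $p_1(N,\cdot)$ and $p_2(\cdot,N)$ to zero. Both operations preserve $K^*p=M^*q$. In view of (2.1), we may thus assume that
$$
q\in P_2,\qquad p=L^*q+\operatorname{curl}\psi,\qquad \|g\|\le3\eta\quad\text{for } g=(|p|-\alpha_1)_+,
$$
where $\psi$ is a stream function. Extend $p$, $L^*q$ and $g$ by zero. The middle identity then holds on all of $\mathbb Z^2$, and $|\operatorname{curl}\psi|\le C+g$.

Let $A_r\varphi(u)$ denote the mean of $\varphi$ over $Q_r(u)$. Call $u\in\mathbb Z^2$ *good* if $A_r(g^2)(u)\le\ell^{-4}$ for all $r\ge0$, and *bad* otherwise. By the Vitali covering lemma, there are at most $9\ell^4\|g\|^2$ bad points.

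*Step 1: an estimate at good points.* We claim that, if $u$ is good, $r\ge\ell$, and $u'\in\mathbb Z^2$ satisfies $|u-u'|\le2\ell r$, then
$$
|\psi(u)-A_r\psi(u')|\le\alpha_1|u-u'|+Cr. \tag{5.1}
$$
Since $u$ is good, $A_m|\operatorname{curl}\psi|(u)\le C$ for all $m$. The first inequality in (2.2) gives $|A_m\psi(u)-A_{\lfloor m/2\rfloor}\psi(u)|\le Cm$ for $m\ge1$. Repeated halving yields
$$
|\psi(u)-A_r\psi(u)|\le Cr. \tag{5.2}
$$

Put $F=A_r\psi$, and let $t\in\mathbb Z^2$ satisfy $|t-u|\le2\ell r+2$. Then $Q_{r+1}(t)\subseteq Q_{6\ell r}(u)$, so $A_{r+1}(g^2)(t)\le C\ell^{-2}$. By the Cauchy–Schwarz inequality, $A_{r+1}g(t)\le C/\ell$. The first component of $L^*q$ telescopes along rows and the second along columns, so $|A_rL^*q|\le C/r$. It follows that
$$
|\operatorname{curl}F(t)|=|A_rp(t)-A_rL^*q(t)|\le\alpha_1+C/\ell.
$$
If $t'$ is a neighbor of $t$, the squares $Q_r(t)$ and $Q_r(t')$ differ in at most $Cr$ points, all lying in $Q_{r+1}(t)$. Therefore
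$$
|\operatorname{curl}F(t)-\operatorname{curl}F(t')|\le C/r+C\,A_{r+1}g(t)\le C/\ell.
$$
On the unit square with upper right corner $t$, each partial derivative of the bilinear interpolant of $F$ is a convex combination of two parallel edge differences. By the last two estimates, its gradient there has length at most $\alpha_1+C/\ell$. Such squares cover the segment from $u$ to $u'$, so
$$
|F(u)-F(u')|\le(\alpha_1+C/\ell)|u-u'|\le\alpha_1|u-u'|+Cr.
$$
Together with (5.2), this proves (5.1).

*Step 2: a regular stream function.* For $t\in\mathbb R^2$, let $\delta(t)$ be the distance from $t$ to $\mathbb R^2\setminus(0,N)^2$. There is $\Lambda=\alpha_1+C/\ell$ such that, for all good $u$ and $u'$,
$$
|\psi(u)-\psi(u')|\le\Lambda|u-u'|+C\ell,\qquad |\psi(u)|\le\Lambda\delta(u)+C\ell. \tag{5.3}
$$
For the first inequality, apply (5.1) at $u$ and (5.2) at $u'$, with $r=\ell+\lceil|u-u'|/\ell\rceil$. The second is trivial if $\delta(u)=0$. Otherwise take $r=\ell+\lceil\delta(u)/\ell\rceil$, and move $\delta(u)+r\le2\ell r$ steps from $u$ in the direction of the nearest side of $[0,N]^2$. At the resulting point $A_r\psi$ vanishes, and (5.1) gives the assertion.

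Define on $\mathbb R^2$ the McShane function
$$
\phi_0(t)=\inf_{u\text{ good}}\{\psi(u)+\Lambda|t-u|\},
$$
and let $\phi_1$ be obtained by clipping $\phi_0$ between $-\Lambda(\delta-2\ell)_+$ and $\Lambda(\delta-2\ell)_+$. Both functions are $\Lambda$-Lipschitz. By (5.3), both are within $C\ell$ of $\psi$ at every good point.

Let $\phi(t)$ be the integral mean of $\phi_1$ over $t+[-\ell,\ell]^2$. Then $\phi=0$ wherever $\delta=0$. Moreover, $|\nabla\phi|\le\Lambda$ and $\nabla\phi$ is $(C/\ell)$-Lipschitz. The restriction of $\phi$ to $\mathbb Z^2$ is therefore a stream function with
$$
|\operatorname{curl}\phi|\le\alpha_1+C/\ell\ \text{ everywhere},\qquad |\phi-\psi|\le C\ell\ \text{ at good points}. \tag{5.4}
$$

*Step 3: gluing.* Let $\Delta(u)$ be the distance in the maximum norm from $u$ to the set of bad points, with $\Delta=\infty$ if there are none. Put
$$
\chi=\min\{1,\ \ell^{-2}(\Delta-1)_+\}.
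$$
This function vanishes at bad points and their neighbors, and changes by at most $\ell^{-2}$ between neighbors. It differs from $1$ at no more than $C\ell^4\cdot9\ell^4\|g\|^2\le C\ell^8\eta^2$ points. Define
$$
q''=\chi q,\qquad p''=L^*q''+\operatorname{curl}\big(\phi+\chi(\psi-\phi)\big).
$$
By (2.1), $K^*p''=M^*q''$.

The discrete product rule shows that $L^*(\chi q)$ differs from $\chi L^*q$ by at most $C\ell^{-2}$ at each pixel. The components of $\operatorname{curl}(\chi(\psi-\phi))-\chi\operatorname{curl}(\psi-\phi)$ at $u$ have the form
$$
\pm(\psi-\phi)(u')\,\big(\chi(u)-\chi(u')\big)
$$
with $u'$ a neighbor of $u$. They vanish if $u'$ is bad, and by (5.4) they have modulus at most $C/\ell$ if $u'$ is good. Hence
$$
\big\|p''-\chi p-(1-\chi)\operatorname{curl}\phi\big\|_\infty\le C/\ell.
$$
Wherever $\chi>0$, the point is good, so $|p|\le\alpha_1+\ell^{-2}$. Together with (5.4), this gives $\|p''\|_\infty\le\alpha_1+C_1/\ell$ for a constant $C_1$. The pair
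$$
(p',q')=\frac{\alpha_1}{\alpha_1+C_1/\ell}\,(p'',q'')
$$
is admissible, and $\|q-q'\|_1\le C\ell^8\eta^2+CN^2/\ell$. ∎

**Theorem 5.2.** *Fix $\kappa>0$. For every $N$, every $b\in\mathcal B$ and every $n\ge1$, Algorithm 5.1 satisfies*
$$
\operatorname{err}(x_n^{\rm av})\le\frac1n\sum_{m=1}^n\operatorname{err}(x_m)\le Cn^{-1/8},
$$
*where $C$ depends only on $\alpha_1$, $\alpha_2$, $R$ and $\kappa$.*

*Proof.* Let $\bar\pi=(\bar p,\bar q)$ be the pair from Lemma 2.1, and put
$$
\tilde\pi_{m+1}=(\tilde p_{m+1},\tilde q_{m+1})=\zeta_{m+1}-\kappa\omega_m=\pi_m+\zeta_{m+1}-\zeta_m.
$$
The optimality condition of the first step of the algorithm reads
$$
K^*\tilde p_{m+1}=M^*\tilde q_{m+1}=b-x_{m+1}. \tag{5.5}
$$
We have $\zeta_{m+1}-\zeta_m=(\tilde\pi_{m+1}-\bar\pi)-(\pi_m-\bar\pi)$ and
$$
\zeta_{m+1}-\bar\pi=(\pi_m-\bar\pi)+\kappa(Kz_{m+1},My_{m+1})=(\tilde\pi_{m+1}-\bar\pi)+\kappa\omega_m.
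$$
Since $\omega_m$ is normal to $P_1\times P_2$ at $\pi_m$, these identities and (5.5) yield
$$
\begin{aligned}
\langle\zeta_{m+1}-\zeta_m,\zeta_{m+1}-\bar\pi\rangle&=\kappa\langle\tilde\pi_{m+1}-\bar\pi,(Kz_{m+1},My_{m+1})\rangle-\kappa\langle\pi_m-\bar\pi,\omega_m\rangle\\
&\le\kappa\langle\bar x-x_{m+1},x_{m+1}\rangle\\
&=-\kappa\|x_{m+1}-\bar x\|^2+\kappa\langle\bar x,M^*\tilde q_{m+1}-M^*\bar q\rangle.
\end{aligned}
$$
The left-hand side is at least $\frac12\|\zeta_{m+1}-\bar\pi\|^2-\frac12\|\zeta_m-\bar\pi\|^2$. With $(p,q)=\frac1n\sum_{m=1}^n\tilde\pi_m$, summation gives
$$
\|\zeta_n-\bar\pi\|^2+2\kappa\sum_{m=1}^n\|x_m-\bar x\|^2\le\|\bar\pi\|^2+2\kappa n\langle\bar x,M^*q-M^*\bar q\rangle. \tag{5.6}
$$

By (5.5), $K^*p=M^*q$. Furthermore, $(p,q)=\frac1n\sum_{m=0}^{n-1}\pi_m+\zeta_n/n$, so its distance from $P_1\times P_2$ is at most $\|\zeta_n\|/n$. Let $(p',q')$ be given by Proposition 5.1. Lemma 2.1(ii) and the bound $\|M\bar x\|_\infty\le C$ imply
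$$
\langle\bar x,M^*q-M^*\bar q\rangle\le\langle M\bar x,q-q'\rangle\le C_2\Big(\frac{N^2}\ell+\frac{\ell^8\|\zeta_n\|^2}{n^2}\Big)
$$
for a constant $C_2$.

For $n\ge n_0=\lceil4\kappa C_2\rceil$, choose $\ell=\lfloor(n/(4\kappa C_2))^{1/8}\rfloor$. The term containing $\zeta_n$ then contributes at most
$$
\tfrac12\|\zeta_n\|^2\le\|\zeta_n-\bar\pi\|^2+\|\bar\pi\|^2
$$
to the right-hand side of (5.6). Since $\|\bar\pi\|^2\le CN^2$, we conclude that
$$
\sum_{m=1}^n\|x_m-\bar x\|^2\le CN^2(1+n/\ell)\le CN^2n^{7/8}.
$$
For $n<n_0$, the sum is bounded by its value at $n_0$. ∎

**Remark 5.1.** For a fixed tolerance, Algorithm 5.1 solves Problem 1.1 in $O(N^2\log N)$ operations. Under (1.2), and for a tolerance below $s^2/500$, a full splitting method that applies its operators to the whole image needs $\Omega(N^3)$ operations in the worst case, and Theorem 4.3 attains this order. These statements concern the growth in $N$. We do not claim that the dependence on the tolerance, and in particular the exponent $1/8$, is optimal.
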